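# Time-Uniform PL-SGD along Markov Chains: Long-Run Variance and the Exact Leading Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze one-sample stochastic gradient descent (SGD) on smooth $\mu$-Polyak–Łojasiewicz (PL) objectives when the data follow a Markov chain with mixing time $\tau$. The best earlier bound that holds at all times with probability $1-\delta$ has order at least $\tau\log^2(k/\delta)/k$. For stepsizes $a/(k+K_0)$ with any $a>1/(2\mu)$, we prove a nonasymptotic bound with leading term
$$(1+\epsilon)\,\frac{\mu a^2}{2\mu a-1}\cdot\frac{v\,(\log(1/\delta)+\log\log k)}{k},$$
where $v$ is the largest long-run variance of the gradient noise at a minimizer. The mixing time enters only terms that are $o(1/k)$. We assume neither convexity, nor a Hessian, nor isolated minimizers.

The constant is attained for every $a$, and for $a=1/\mu$ no algorithm has a smaller one. We then extend the bound, with the same leading term, to $V$-uniformly ergodic chains with unbounded gradients. This covers stable linear systems with sub-Gaussian innovations that have a positive continuous density.

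## 1 Introduction

Stochastic gradient methods are often fed by one trajectory of a Markov chain. Examples are random-walk decentralized optimization, MCMC-based learning and online system identification. Successive gradients are then correlated and conditionally biased. We ask how much this costs in a guarantee that must hold at all iterations simultaneously.

Let $f$ be smooth and $\mu$-PL, put $\Delta_k=f(x_k)-f^\star$, and consider
$$x_{k+1}=x_k-\alpha_k\big(g(x_k,Z_k)+M_{k+1}\big),\qquad \alpha_k=\frac a{N_k},\qquad N_k=k+K_0. \tag{1}$$
Here $(Z_k)$ is an exogenous chain with mixing time $\tau$, and $(M_k)$ is a martingale difference sequence. Kar et al. [2] obtained a time-uniform bound of order $\widetilde O(\tau^2/k)$. Sarkar, Chakrabartty and Aggarwal [1, Theorem 1 and Corollary 1] improved it to
$$\Delta_k\le\frac{2K_0\Delta_0}{N_k}+O\!\left(\frac{\tau\log^2(N_k/\delta)}{N_k}\Big(1+\frac{\tau\log(N_k/\delta)}{K_0}\Big)^2\right) \tag{2}$$
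for $a\ge2/\mu$ and $K_0\gtrsim\tau\log^3(\tau/\delta)$. They also exhibited a chain on which the error is $\Omega(\tau/k)$ with constant probability.

Three gaps remain. The bound (2) behaves like $\log^4k/k$ for large $k$. It charges every chain the worst-case factor $\tau$. Its constant is unspecified. We close all three. Write
$$\ell_k=\log\frac1\delta+\log\log\frac{eN_k}{K_0},\qquad \Gamma=\frac{\mu a^2}{2\mu a-1}.$$
Let $v$ and $T$ bound the operator norm and the trace of the long-run noise covariance at the minimizers. Under the assumptions of [1], take $a>1/\mu$ and $K_0\ge C\tau\log(1/\delta)$. Our main theorem gives, with probability at least $1-\delta$ and for all $k$,
$$\Delta_k\le(1+\epsilon)\frac{\Gamma v\,\ell_k}{N_k}+C\left(\frac{T}{N_k}+\frac{\sigma^2\tau^2\ell_k^2+K_0^2\Delta_0}{N_k^2}\right), \tag{3}$$
where $\sigma$ bounds the noise at the minimizers. The same leading term holds for all $a>1/(2\mu)$. One always has $v\le T\le C\sigma^2\tau$, and $T$ can be arbitrarily smaller than $\sigma^2\tau$.

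### 1.1 Technical challenge and proof novelty

**The cost of lag-blocking.** The proof in [1] delays the iterate by about $\tau\log(k/\delta)$ steps and bounds each residue class separately. This discards the cancellation between nearby samples, which is what the long-run variance records. The delay and a union bound over all times each cost a logarithm.

**Our approach: long windows.** We freeze the iterate over windows whose total stepsize is a small constant. Such a window contains a fixed fraction of all samples seen so far, yet the freezing error can be absorbed pathwise into the descent. The remaining noise is an additive functional of one fixed function. Only $O(\log k)$ windows precede time $k$, so the union bound costs $\log\log k$.

**The constant without a Hessian.** Exact constants usually come from linearizing at an isolated minimizer, which is unavailable here. We use instead the path-dependent ratio $\lambda=\|\nabla f\|^2/(2\Delta)\ge\mu$. Over one window, $\sqrt\Delta$ contracts at rate $\lambda$ and receives the noise with gain $\sqrt{\lambda/2}$. The same $\lambda$ governs both effects, so a weighted Cauchy–Schwarz inequality telescopes for every sequence of ratios. The resulting constant is $\Gamma$.

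### 1.2 Contributions

1. Theorem 1 gives a dimension-free, time-uniform bound with leading term $(1+\epsilon)\Gamma v\ell_k/N_k$ for every $a>1/(2\mu)$.
2. Corollary 1 gives the worst-case rate $\sigma^2\tau\ell_k/N_k$ and lowers the required offset to $K_0\gtrsim\tau\log(1/\delta)$.
3. Theorem 2 shows that $\Gamma$ is exact, that its minimum value $1/\mu$ is optimal among all algorithms, and that the term $\sigma^2\tau^2\ell_k^2/N_k^2$ in (3) is needed.
4. Theorem 3 replaces uniform mixing by $V$-uniform ergodicity and allows unbounded gradients and Lipschitz moduli. This extension is posed as an open direction in [1].

## 2 Related work

Table 1 lists the closest time-uniform results.

| Work | Problem class | Noise model | Leading term |
|---|---|---|---|
| Kar et al. [2] | PL | uniformly mixing, bounded envelope | $\widetilde O(\tau^2/k)$ |
| Sarkar et al. [1] | PL | uniformly mixing, bounded envelope | $\widetilde O(\tau/k)$, see (2) |
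| Chen et al. [3]; Pham et al. [4] | strongly convex, PL | martingale differences | $O(\ell_k/k)$ |
| **This paper** | PL | $V$-uniformly ergodic, possibly unbounded | $(1+\epsilon)\Gamma v\ell_k/k$ |

*Table 1. High-probability bounds valid for all $k$ simultaneously.*

**Closest PL-SGD comparison.** The model and the first-failure induction come from [1, 2]. For conditionally unbiased noise, [3, 4] prove the order $\ell_k/k$ with non-sharp constants. For independent data, [3, 5] show that no method avoids the iterated logarithm. We are not aware of an earlier bound with the exact constant over the PL class, even for independent data.

**Other Markovian first-order methods.** Even [9] proves bounds in expectation, including under PL. Agrawal, Maguluri and Zubeldia [8] study tails of stochastic approximation with a finite-state Markov component. The long-run covariance is known to govern averaged *linear* stochastic approximation [6, 7]. Asymptotic laws of the iterated logarithm near an isolated, linearizable root are classical [10, 11], and $\Gamma$ is their constant for a quadratic.

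**Origins of the tools.** Windows of fixed total stepsize come from the ODE method [12]. They were used under Łojasiewicz conditions by Tadić [13] and by Qiu, Ma and Milzarek [14]. Lemma 3 starts from the stopping argument of John and Nirenberg [15]. Its form is modeled on the inequalities for independent sums in [16, 17].

**Scope of the comparison.** We do not track how $C$ depends on the condition number. We also do not revisit the clipped method that [1] develops for infinite variance.

## 3 Problem formulation and assumptions

Let $\Delta(x)=f(x)-f^\star$ on $\mathbb R^d$. Throughout, $a>1/(2\mu)$, $K_0\ge1$ and $\delta\in(0,e^{-1}]$. The variables $Z_k$ and $M_k$ are adapted to a filtration $(\mathcal F_k)$, and $x_0$ is $\mathcal F_0$-measurable. Norms are Euclidean or operator norms.

**Assumption 1 (Objective).** The function $f$ is bounded below and $L$-smooth, and $\|\nabla f(x)\|^2\ge2\mu\Delta(x)$ for all $x$, where $0<\mu\le L$.

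The set $\mathcal X^\star$ of minimizers is then nonempty (Lemma 1).

**Assumption 2 (Exogenous chain).** We have $\mathbb P(Z_{k+1}\in\cdot\mid\mathcal F_k)=P(Z_k,\cdot)$, where $P$ has invariant law $\pi$. There are a measurable function $V\ge1$ and numbers $R,\tau\ge1$ such that $\pi(V)\le R$, $\sup_k\mathbb EV(Z_k)\le R$, and
$$\int V\,d|P^m(z,\cdot)-\pi|\le R\,2^{-m/\tau}V(z)\qquad\text{for all }z\text{ and }m\ge0. \tag{4}$$

**Assumption 3 (Oracle).** We have $\int g(x,z)\pi(dz)=\nabla f(x)$. There is a measurable $\omega$ with $1\le\omega\le\sqrt V$ such that, for all $x,y,z$ and all $x^\star\in\mathcal X^\star$,
$$\|g(x,z)-g(y,z)\|\le L_g\,\omega(z)\|x-y\|,\qquad \|g(x^\star,z)\|\le\sigma\omega(z).$$
Moreover, $\mathbb E[M_{k+1}\mid\mathcal F_k]=0$ and $\|M_{k+1}\|\le\sigma+L_M\sqrt{\Delta_k}$.

We call $V\equiv\omega\equiv1$, $R=4$ the **bounded regime**.

**Remark 1 (The bounded regime contains the setting of [1]).** A geometric mixing time $t_{\rm mix}$ in the sense of [1] gives (4) with $\tau=t_{\rm mix}$. Every uniform mixing profile that tends to zero has such a mixing time, because the Dobrushin coefficient is submultiplicative.

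The ABC envelope of [1] bounds both $\|g\|^2$ and $\|g+M\|^2$ by $A_0\|\nabla f\|^2+B_0\Delta+C_0$. Together with the Lipschitz condition assumed there, it gives Assumption 3 with $\sigma=2\sqrt{C_0}$ and $L_M=2\sqrt{2A_0L+B_0}$.

**Variance parameters.** If $\pi(\varphi)=0$ and $\|\varphi\|/\omega$ is bounded, the long-run covariance
$$\Sigma[\varphi]=\lim_{n\to\infty}\frac1n\operatorname{Cov}_\pi\Big(\sum_{j<n}\varphi(Z_j)\Big)$$
exists (Lemma 4). Put
$$v_Z=\sup_{x^\star\in\mathcal X^\star}\|\Sigma[g(x^\star,\cdot)]\|,\qquad T_Z=\sup_{x^\star\in\mathcal X^\star}\operatorname{tr}\Sigma[g(x^\star,\cdot)].$$
Let $Q_k=\mathbb E[M_{k+1}M_{k+1}^\top\mid\mathcal F_k]$. Choose $0\le v_M\le T_M\le\sigma^2$ such that, for all $k$,
$$\|Q_k\|^{1/2}\le\sqrt{v_M}+L_M\sqrt{\Delta_k},\qquad(\operatorname{tr}Q_k)^{1/2}\le\sqrt{T_M}+L_M\sqrt{\Delta_k}.$$
The choice $v_M=T_M=\sigma^2$ is always valid, and we take both to be zero if $M\equiv0$. The two noise sources may be correlated, so we set
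$$\sqrt v=\sqrt{v_Z}+\sqrt{v_M},\qquad\sqrt T=\sqrt{T_Z}+\sqrt{T_M}.$$

## 4 Sharp upper and lower bounds

### 4.1 Upper bound with the exact constant

**Theorem 1 (Long-run-variance upper bound).** Let Assumptions 1–3 hold in the bounded regime. Fix $\epsilon\in(0,1)$ and $\beta\in(1/2,\mu a)$. There is $C\ge1$, depending only on $a,\mu,L,L_g,L_M,\epsilon,\beta$, with the following property. If $K_0\ge C\tau\log(1/\delta)$, then with probability at least $1-\delta$, for all $k\ge0$,
$$\sqrt{\Delta_k}\le(1+\epsilon)\left[\sqrt{\frac{\Gamma v\ell_k}{N_k}}+\sqrt{\Delta_0}\Big(\frac{K_0}{N_k}\Big)^{\beta}\right]+C\left[\sqrt{\frac T{N_k}}+\sigma\psi_k\right], \tag{5}$$
where
$$\psi_k=\max_{0\le j\le k}\Big(\frac{N_j}{N_k}\Big)^\beta\frac{\tau\ell_j}{N_j}.$$

The proof is in Appendix C.

**Remark 2 (The remainder).** We have
$$\psi_k\le\frac{\tau\ell_k}{N_k}\Big(\frac{N_k}{K_0}\Big)^{\max\{1-\beta,0\}},$$
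so $\psi_k^2=o(1/k)$. If $a>1/\mu$, take $\beta=1$, square (5) and rename $\epsilon$ to obtain (3). The constant $C$ does not depend on $d,\tau,\delta,\sigma$ or $\Delta_0$.

**Corollary 1 (Worst-case mixing rate).** In the bounded regime there is $C=C(a,\mu,L,L_g,L_M)$ such that, if $K_0\ge C\tau\log(1/\delta)$, then with probability at least $1-\delta$,
$$\Delta_k\le\frac{2K_0\Delta_0+C\sigma^2\tau\big(\log(1/\delta)+\log\log(eN_k/K_0)\big)}{k+K_0}\qquad\text{for all }k\ge0.$$

The proof is in Appendix D.

### 4.2 Matching lower bounds

All instances below are quadratic, lie in the bounded regime, and have $M\equiv0$.

**Theorem 2 (Sharpness).**

**(a) The constant, on every chain.** Take any uniformly mixing chain and any bounded $\varphi$ with $\pi(\varphi)=0$. Let $f(x)=\mu\|x\|^2/2$, $g(x,z)=\mu x+\varphi(z)$ and $K_0>\mu a$. Then, almost surely,
$$\limsup_{k\to\infty}\frac{k\Delta_k}{\log\log k}=\Gamma v.$$

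**(b) All algorithms.** Fix $\tau\ge4$. For $|\theta|\le1/2$, take the chain on $\{-1,1\}$ with $Z_0=1$ and
$$P_\theta(1,-1)=\frac{1-\theta}\tau,\qquad P_\theta(-1,1)=\frac{1+\theta}\tau.$$
Let $g(x,z)=\mu x-\sigma z$ and $f_\theta(x)=(\mu x-\sigma\theta)^2/(2\mu)$. These instances have mixing parameter $\tau$, noise bound $2\sigma$, and $v\le\bar v:=\sigma^2(\tau-1)$.

For each $\epsilon\in(0,1)$ there is $C_\epsilon$ such that the following holds whenever $\log(1/\delta)\ge C_\epsilon$ and $k\ge C_\epsilon\tau\log(1/\delta)$. Every randomized function $\widehat x$ of $Z_0,\dots,Z_k$ satisfies, for some $\theta$,
$$\mathbb P_\theta\left(f_\theta(\widehat x)-f_\theta^\star\ge(1-\epsilon)\frac{\bar v\log(1/\delta)}{\mu k}\right)>\delta.$$

**(c) The second-order term.** There are $c,C>0$, depending only on $a,\mu$, with the following property. Let $\tau\ge2$, $\log(1/\delta)\ge C$, $K_0\ge2\mu a$ and $k\ge\max\{K_0,8\tau\log(1/\delta)\}$. Then some instance with parameters $\sigma,\tau$ has $\Delta_0=0$, $v=T\le2\sigma^2\tau^2/k$, and
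$$\mathbb P\left(\Delta_k\ge c\,\frac{\sigma^2\tau^2\log^2(1/\delta)}{k^2}\right)>\delta.$$

The proof is in Appendix E. Part (a) is a form of the classical result [10, 11], included for completeness.

**Remark 3 (What is matched).** We have $\Gamma\ge1/\mu$, with equality at $a=1/\mu$. Run SGD on the family in (b) with this $a$, with $x_0=0$, and with $K_0=C\tau\log(1/\delta)$. Let $\delta\to0$ and $k/K_0\to\infty$ with $\ell_k\sim\log(1/\delta)$. Then (5) and (b) agree up to a factor that tends to one with $\epsilon$.

In (c), when $\ell_k\asymp\log(1/\delta)$, the two variance terms of (3) are smaller than the error by a factor of order $\log(1/\delta)$. The term $\sigma^2\tau^2\ell_k^2/N_k^2$ has the order of the lower bound.

## 5 Relaxing uniform mixing and boundedness

For general $V$ and $\omega$, only the remainder and the offset change. Define
$$U_k=\frac{N_k\log^2(eN_k)}\delta,\qquad \bar V_k=\min\{\sup V,\ \tau U_k\},\qquad\tau_k=\tau\inf_{q\ge2}\frac q2\,\big\|\omega V^{-1/q}\big\|_\infty\bar V_k^{1/q}. \tag{6}$$
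In the bounded regime, $\tau_k=\tau$.

**Theorem 3 ($V$-uniformly ergodic chains).** Let Assumptions 1–3 hold. Fix $\epsilon\in(0,1)$ and $\beta\in(1/2,\mu a)$. There is $C$, depending only on $a,\mu,L,L_g,L_M,R,\epsilon,\beta$, with the following property. If $N_k\ge C\tau_k\ell_k$ for all $k\ge0$, then with probability at least $1-\delta$, inequality (5) holds for all $k\ge0$ with
$$\psi_k=\max_{0\le j\le k}\Big(\frac{N_j}{N_k}\Big)^\beta\frac{\tau_j\ell_j}{N_j}.$$

The proof is in Appendix C.

**Corollary 2 (Explicit envelopes).** Let Assumptions 1–3 hold.

(a) Suppose $\omega\le\Lambda(1+\log V)^s$ with $s\ge0$. Then $\tau_k\le C\tau\log^{s+1}(e\tau N_k/\delta)$, and Theorem 3 applies once $K_0\ge C\tau\log^{s+2}(e\tau/\delta)$. Here $C$ also depends on $\Lambda$ and $s$.

(b) Suppose $\omega\le\Lambda V^{1/q}$ for some $q>2$. Then, for every $K_0\ge1$, almost surely,
$$\limsup_{k\to\infty}\frac{k\Delta_k}{\log\log k}\le\Gamma v.$$

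The proof is in Appendix D.

**Remark 4 (Linear systems).** Consider an irreducible aperiodic chain with $PV\le V/2+b\mathbf 1_{\mathcal K}$ for a small set $\mathcal K$. It has $\pi(V)<\infty$ and satisfies (4) for some $R,\tau$ [19, Theorem 16.0.1].

Let $Z_{k+1}=AZ_k+w_k$, where $Z_0$ is fixed and $A$ has spectral radius below one. Suppose the innovations are i.i.d. and sub-Gaussian, with a positive continuous density. Then compact sets are small. The drift inequality holds for $V(z)=c\,e^{\|z\|_*}$, where $\|\cdot\|_*$ is a norm in which $A$ contracts. Least squares with features and responses linear in $z$ satisfies Assumption 3 with $\omega=(1+\|z\|_*)^2$ and $c$ large. Corollary 2(a) therefore applies with $s=2$.

## 6 Proof roadmap

**Upper bounds: Theorems 1 and 3.** Lemma 2 turns one window of SGD into one step of a recursion for $\sqrt\Delta$. Lemma 3 converts conditional second-moment bounds into a maximal inequality with the Gaussian constant. Lemma 4 supplies these moment bounds for stopped Markov sums. Appendix C combines the three lemmas and shows that (5) has no first violation.

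**Lower bounds: Theorem 2.** Part (a) reduces to the martingale law of the iterated logarithm. Part (b) is a change of measure from the symmetric chain. Part (c) uses one long visit to a rare state.

## 7 Conclusion

The leading time-uniform error of PL-SGD is governed by the long-run variance at the minimizers, and its worst-case constant is the one for a quadratic. Uniform mixing and bounded gradients affect only the remainder and the offset. Our analysis does not cover iterate-dependent kernels, and it does not identify the best coefficient of $T/N_k$.

## Appendix A. Deterministic backbone

Write $r(x)=\sqrt{\Delta(x)}$ and $\xi(x,z)=g(x,z)-\nabla f(x)$. The first lemma is standard; see [18].

**Lemma 1 (PL geometry).** We have $\|\nabla f\|^2\le2L\Delta$, and $r$ is $\sqrt{L/2}$-Lipschitz. Every $x$ lies within distance $\sqrt{2/\mu}\,r(x)$ of a minimizer.

*Proof.* The first claim follows from $f^\star\le f(x-\nabla f(x)/L)\le f(x)-\|\nabla f(x)\|^2/(2L)$. Smoothness then gives $\Delta(y)\le(r(x)+\sqrt{L/2}\,\|y-x\|)^2$, which is the second claim.

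Along the gradient flow $y(t)$ started at $x$, the gap decays exponentially. While it is positive,
$$-\frac d{dt}r(y)=\frac{\|\nabla f(y)\|^2}{2r(y)}\ge\sqrt{\mu/2}\,\|\dot y\|.$$
The flow therefore has length at most $\sqrt{2/\mu}\,r(x)$ and converges to a minimizer. ∎

**Lemma 2 (One window).** Let $k<k'$ and $0<\eta\le1/12$. Put
$$h'=\sum_{j=k}^{k'-1}\alpha_j,\qquad W=\max_{k\le n\le k'}\Big\|\sum_{j=k}^{n-1}\alpha_j\big(\xi(x_k,Z_j)+M_{j+1}\big)\Big\|.$$
Suppose $Lh'\le\eta$ and $L_g\sum_{j=k}^{k'-1}\alpha_j\omega(Z_j)\le\eta$. Choose $\lambda\in[\mu,L]$ with $\|\nabla f(x_k)\|^2=2\lambda\Delta_k$, and set $p=(1-6\eta)\lambda h'$. Then $p\le\eta$, and
$$r(x_{k'})\le(1+2\eta)\,r(x_k)+\sqrt{2L}\,W, \tag{A.1}$$
$$r(x_{k'})^2\le\Big(e^{-p}r(x_k)+(1+4\eta)\sqrt{\lambda/2}\,W\Big)^2+4LW^2. \tag{A.2}$$

*Proof.* Let $G=\|\nabla f(x_k)\|$ and $D=\max_{k\le n\le k'}\|x_n-x_k\|$. Replacing each $g(x_j,Z_j)$ by $g(x_k,Z_j)$ changes a partial sum of updates by at most $\eta D$. Hence, for $k\le n\le k'$,
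$$\Big\|x_n-x_k+\sum_{j=k}^{n-1}\alpha_j\nabla f(x_k)\Big\|\le W+\eta D.$$
It follows that $D\le2(h'G+W)$, and Lemma 1 gives (A.1). By smoothness,
$$\begin{aligned}\Delta_{k'}&\le\Delta_k-h'G^2+G(W+\eta D)+\tfrac L2D^2\\&\le\Delta_k-(1-6\eta)h'G^2+(1+2\eta)GW+4LW^2\\&=(1-2p)\,r(x_k)^2+(1+2\eta)\sqrt{2\lambda}\,r(x_k)W+4LW^2.\end{aligned}$$
Now use $1-2p\le e^{-2p}$ and $e^{-p}(1+4\eta)\ge(1-\eta)(1+4\eta)\ge1+2\eta$. ∎

## Appendix B. Concentration estimates

Call $E\ge0$ *standard given $\mathcal G$* if $\mathbb P(E>t\mid\mathcal G)\le e^{-t}$ for all $t\ge0$. Then $\mathbb E[e^{\theta E}\mid\mathcal G]\le(1-\theta)^{-1}$ for $0\le\theta<1$. If $E_1,\dots,E_J$ are adapted and each is standard given the past, the choice $\theta=1/2$ yields
$$\mathbb P\Big(\sum_{l\le J}(1+E_l)>5J\Big)\le e^{-J}. \tag{B.1}$$
Tail bounds can be written in terms of standard variables. Suppose $\mathbb P(Y>\phi(t)\mid\mathcal G)\le e^{-t}$ for all $t\ge0$, where $\phi$ is continuous and increases to infinity. Then $Y\le\phi(E)$ for the standard variable $E=\inf\{t\ge0:Y\le\phi(t)\}$.

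**Lemma 3 (From second moments to tails).** Let $(S_j)_{j=0}^n$ be an $\mathbb R^d$-valued process adapted to $(\mathcal G_j)$, with $S_0=0$. Let $v,T,b\ge0$ be $\mathcal G_0$-measurable, and suppose $\|S_{j+1}-S_j\|\le b$. For all $i\le j$, suppose that $D=S_j-S_i$ and $Q=\mathbb E[DD^\top\mid\mathcal G_i]$ satisfy
$$\|\mathbb E[D\mid\mathcal G_i]\|\le b,\qquad\|Q\|^{1/2}\le\sqrt{(j-i)v}+b,\qquad(\operatorname{tr}Q)^{1/2}\le\sqrt{(j-i)T}+b.$$
Then for each $\eta\in(0,1)$ there is a $\mathcal G_n$-measurable $E$, standard given $\mathcal G_0$, such that
$$\max_{j\le n}\|S_j\|\le(1+\eta)\sqrt{2nvE}+C_\eta\big(\sqrt{nT}+b(1+E)\big).$$
The constant $C_\eta$ depends only on $\eta$.

*Proof.* Work conditionally on $\mathcal G_0$. We may assume $b>0$. We may also assume $v\le T$, since $\|Q\|\le\operatorname{tr}Q$. In this proof $C$ is a universal constant. For an interval $I=[i,j]$, write $|I|=j-i$ and $D_I^*=\max_{m\in I}\|S_m-S_i\|$.

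**Step 1: an exponential tail.** Let $s=\sqrt{|I|T}+b$. Every stopping time $\varsigma$ with values in $I$ satisfies $\mathbb E[\|S_j-S_\varsigma\|\mid\mathcal G_\varsigma]\le s$.

Let $\varsigma'$ be the first later time in $I$ at which $S$ is at distance at least $4s$ from $S_\varsigma$. Set $\varsigma'=j$ if there is no such crossing. The triangle inequality through $S_j$ gives $\mathbb E[\|S_{\varsigma'}-S_\varsigma\|\mid\mathcal G_\varsigma]\le2s$. A crossing therefore has conditional probability at most $1/2$.

Each crossing moves $S$ by at most $5s$. Iterating gives $\mathbb P(D_I^*>5ms\mid\mathcal G_i)\le2^{-m}$ for integers $m\ge0$. Thus
$$D_I^*\le C\big(\sqrt{|I|T}+b\big)(1+E) \tag{B.2}$$
with $E$ standard given $\mathcal G_i$. The same argument applies to $\langle u,S\rangle$, with $v$ in place of $T$, for any $\mathcal G_i$-measurable $u$ with $\|u\|\le1$.

**Step 2: a Bernstein tail.** Given $t\ge0$, let $J=\lceil t\rceil+1$. If $|I|\le J$, then $D_I^*\le bJ$. Otherwise, cut $I$ into $J$ consecutive intervals of length at most $2|I|/J$ and add up (B.2) over them. By (B.1), $D_I^*\le C(\sqrt{|I|TJ}+bJ)$ with conditional probability at least $1-e^{-t}$. Hence, for another standard $E$,
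$$(D_I^*)^2\le C\big(|I|T(1+E)+b^2(1+E)^2\big). \tag{B.3}$$

**Step 3: the sharp constant.** Let $t\ge1$ and $J=\lceil Kt\rceil$, where $K=K(\eta)\ge1$ is large. If $n\le J$, then $\max_j\|S_j\|\le bJ$. Otherwise, cut $[0,n]$ into intervals $I_1,\dots,I_J$ of lengths $n_l\le2n/J$. Let $A_l$ be the value of $S$ at the start of $I_l$, and let $D_l$ be its increment over $I_l$.

Put $B=C(\sqrt{nT}+bJ)$ with $C$ large. By (B.1) and (B.3), with probability at least $1-e^{-t}$,
$$\sum_l(D_{I_l}^*)^2\le B^2.$$
For $\Phi(y)=\sqrt{B^2+\|y\|^2}$, concavity of the square root gives
$$\Phi(A_l+D_l)\le\Phi(A_l)+Y_l+\frac{\|D_l\|^2}{2B},\qquad Y_l=\Big\langle\frac{A_l}{\Phi(A_l)},D_l\Big\rangle.$$
On the preceding event, therefore,
$$\max_j\|S_j\|\le\tfrac52B+\max_{0\le m\le J}\sum_{l\le m}Y_l. \tag{B.4}$$

Put $s_l=\sqrt{n_lv}+b$, $w=\sqrt{nv}+b\sqrt J$ and $\theta=\sqrt{2t}/w$. Then $\sum_ls_l^2\le w^2$ and $\theta s_l\le2/\sqrt K$.

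Given the past, $Y_l$ has mean at most $b$ and second moment at most $s_l^2$. By Step 1, $|Y_l|\le Cs_l(1+E)$ with $E$ standard. Using $e^y\le1+y+y^2/2+|y|^3e^{|y|}$, we obtain for $K$ large
$$\log\mathbb E[e^{\theta Y_l}\mid\text{past}]\le\theta b+\tfrac12\theta^2s_l^2+C\theta^3s_l^3\le\theta b+\tfrac12(1+2\eta)\theta^2s_l^2.$$
Apply the maximal inequality for nonnegative supermartingales. With probability at least $1-e^{-t}$, the last term of (B.4) is at most
$$bJ+\tfrac12(1+2\eta)\theta w^2+t/\theta=bJ+(1+\eta)w\sqrt{2t}.$$
Thus $\max_j\|S_j\|\le(1+\eta)\sqrt{2nvt}+C_\eta(\sqrt{nT}+bt)$ with probability at least $1-2e^{-t}$. Replace $t$ by $t+1$, with $t\ge0$, and use $v\le T$. ∎

**Lemma 4 (Stopped Markov sums).** Let $\pi(\varphi)=0$ and $\|\varphi\|\le\kappa\omega$. Then $\Sigma[\varphi]$ exists and $\operatorname{tr}\Sigma[\varphi]\le C\tau\kappa^2$.

Let $\varrho$ be a stopping time such that $V(Z_j)\le6RU_j$ for $j<\varrho$. For each $k$, the process
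$$S_n=\sum_{j=k}^{n-1}\varphi(Z_j)\mathbf 1\{j<\varrho\},\qquad k\le n\le k+N_k,$$
satisfies the hypotheses of Lemma 3 for the filtration $(\mathcal F_n)$, with
$$v=\|\Sigma[\varphi]\|,\qquad T=\operatorname{tr}\Sigma[\varphi],\qquad b=C\kappa\tau_k.$$
Here $C$ depends only on $R$, and $\varphi$ may depend on an $\mathcal F_k$-measurable parameter.

*Proof.* Fix $q\ge2$ such that $\bar\kappa=\kappa\|\omega V^{-1/q}\|_\infty$ is finite. For $0<s\le1$, Hölder's inequality and (4) give
$$\int V^s\,d|P^m(z,\cdot)-\pi|\le2R\,2^{-sm/\tau}V(z)^s.$$
With $s=1/q$, this yields $\|P^m\varphi\|\le C\bar\kappa2^{-m/(q\tau)}V^{1/q}$. Therefore
$$\sum_{m\ge0}\|P^m\varphi(z)\|\le Cq\tau\bar\kappa V(z)^{1/q}. \tag{B.5}$$

**Unstopped sums.** Let $\chi_m=\langle\varphi,P^m\varphi\rangle$, so that $|\chi_m|\le C\bar\kappa^22^{-m/(q\tau)}V^{2/q}$. Taking $s=2/q$ gives
$$|\pi(\chi_m)|\le C\bar\kappa^22^{-m/(q\tau)},\qquad|P^i\chi_m(z)-\pi(\chi_m)|\le C\bar\kappa^22^{-(m+i)/(q\tau)}V(z)^{2/q}.$$
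The same bounds hold for $\langle u,\varphi\rangle$ with $u$ a unit vector. Hence $\Sigma[\varphi]$ exists, and
$$\operatorname{tr}\Sigma[\varphi]=\pi(\chi_0)+2\sum_{m\ge1}\pi(\chi_m).$$
For $q=2$ we have $\bar\kappa\le\kappa$, which proves the trace bound.

Since $\mathbb E_z\langle\varphi(Z_i),\varphi(Z_{i+m})\rangle=P^i\chi_m(z)$, expanding the square gives
$$\begin{aligned}\mathbb E_z\Big\|\sum_{j<n}\varphi(Z_j)\Big\|^2&\le n\operatorname{tr}\Sigma[\varphi]+2\sum_mm|\pi(\chi_m)|+2\sum_{i,m}|P^i\chi_m(z)-\pi(\chi_m)|\\&\le n\operatorname{tr}\Sigma[\varphi]+C(q\tau\bar\kappa)^2V(z)^{2/q}.\end{aligned} \tag{B.6}$$
For $\langle u,\varphi\rangle$, the same inequality holds with $\|\Sigma[\varphi]\|$ in place of the trace.

**Stopping.** Fix $k\le m\le n\le k+N_k$. On $\{\varrho\le m\}$ we have $S_n=S_m$, so work on $\{\varrho>m\}$.

Throughout the time range, $U_j\le8U_k$. Thus $V(Z_j)\le C\min\{\sup V,U_k\}$ for $j<\varrho$, and the increments of $S$ are at most $C\bar\kappa\bar V_k^{1/q}$. For $\varsigma=\min\{\varrho,n\}$, inequality (4) gives
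$$\mathbb E[V(Z_\varsigma)\mid\mathcal F_m]\le\sum_{i=0}^{n-m}P^iV(Z_m)\le R(N_k+1)+C\tau V(Z_m)\le C\tau U_k.$$
This expectation is also at most $\sup V$, so it is at most $C\bar V_k$.

By the Markov property,
$$S_n-S_m=\mathbb E\Big[\sum_{j=m}^{n-1}\varphi(Z_j)\,\Big|\,\mathcal F_\varsigma\Big]-\sum_{i=0}^{n-1-\varsigma}P^i\varphi(Z_\varsigma).$$
By (B.5) and Jensen's inequality, the last sum has conditional $L^2$ norm at most $Cq\tau\bar\kappa\bar V_k^{1/q}$ given $\mathcal F_m$. The conditional mean of the first term is bounded by (B.5). Its conditional second moments are bounded by (B.6), because conditional expectation contracts $L^2$.

Minkowski's inequality now gives all hypotheses of Lemma 3 with $b=Cq\tau\bar\kappa\bar V_k^{1/q}$. Choose $q$ to attain the infimum in (6) within a factor two. ∎

## Appendix C. Proof of Theorems 1 and 3: upper bounds

We first prove Theorem 3. Fix $\eta\in(0,1/12]$ so small that
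$$(1-6\eta)\mu a\ge\beta':=\frac{\beta+\mu a}2,\qquad\gamma:=\frac{1+\eta}{(1-6\eta)\mu a}\le\frac1\beta<2.$$
Step 5 imposes one more smallness condition on $\eta$. The symbol $o(1)$ denotes a deterministic quantity that depends only on $\eta,a,\mu,\beta$ and vanishes as $\eta\to0$.

Two constants $C_1\ge1$ and $c_0\in(0,1)$ are chosen last. Generic constants $C$ may depend on $\eta$ and on the parameters listed in the theorem, but not on $C_1$ or $c_0$.

Assume $\tau_k\ell_k\le c_0N_k$ for all $k$. Since $\inf V\le R$, we have $\tau_k\ge\tau/\sqrt R$. In particular, $K_0\ge1/(c_0\sqrt R)$.

**Step 1: windows.** Let
$$h=\frac{\eta}{4(1+R)\max\{L,L_g,1/a\}}.$$
For small $c_0$ we have $\alpha_0\le h$. Put $k_0=0$, and let $k_{i+1}$ be the first index for which
$$h_i:=\sum_{k_i\le j<k_{i+1}}\alpha_j\ge h.$$
Then $h\le h_i\le2h$ and $Lh_i\le\eta$.

A subscript $(i)$ means evaluation at time $k_i$, and $n_i=k_{i+1}-k_i$. From $y/2\le\log(1+y)\le y$ on $[0,1]$,
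$$e^{h/(2a)}\le\frac{N_{(i+1)}}{N_{(i)}}\le e^{h_i/a}\le1+\eta. \tag{C.1}$$
Consequently,
$$n_i\le N_{(i)},\qquad\alpha_{(i)}n_i\le(1+\eta)h_i,\qquad\log\frac{i+1}\delta\le\ell_{(i)}+C. \tag{C.2}$$

**Step 2: the envelope.** Define $\bar r_k=(1+\epsilon)F_k+C_1H_k$, where
$$F_k=\sqrt{\frac{\Gamma v\ell_k}{N_k}}+\sqrt{\Delta_0}\Big(\frac{K_0}{N_k}\Big)^\beta,\qquad H_k=\sqrt{\frac T{N_k}}+\sigma\psi_k.$$
These sequences are $\mathcal F_0$-measurable. Since $\beta>1/2$,
$$N_k^\beta F_k,\quad N_k^\beta H_k\quad\text{and}\quad N_k^\beta\bar r_k\quad\text{are nondecreasing}. \tag{C.3}$$
For $k_i\le j\le k_{i+1}$, we have $\ell_j\le2\ell_{(i)}$ and $\tau_j\le\sqrt8\,\tau_{(i)}$. Hence $\bar r_j\le6\bar r_{(i)}$. Define the stopping time
$$\varrho=\inf\{k:\ r(x_k)>\bar r_k\ \text{ or }\ V(Z_k)>6RU_k\}.$$

**Step 3: three events of probability at least $1-\delta/3$.**

*The chain stays below its level.* By Markov's inequality,
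$$\sum_k\mathbb P\big(V(Z_k)>6RU_k\big)\le\frac\delta6\sum_k\frac1{N_k\log^2(eN_k)}\le\frac\delta3.$$

*The Lipschitz moduli average out.* Apply Lemmas 3 and 4 to $\omega-\pi(\omega)$ on each window. By a union bound and (C.2), with probability at least $1-\delta/3$, the standard variable of window $i$ is at most $\log(6(i+1)^2/\delta)\le C\ell_{(i)}$ for every $i$.

The stepsizes decrease. Summation by parts therefore bounds a weighted partial sum by $\alpha_{(i)}$ times the largest unweighted one. For small $c_0$ and all $i$, this gives
$$L_g\sum_{k_i\le j<k_{i+1}}\alpha_j\omega(Z_j)\mathbf 1\{j<\varrho\}\le L_g\big(Rh_i+C\sqrt{c_0}\big)\le\eta. \tag{C.4}$$

*The frozen noise is small.* Given $x$, let $x^\star$ be the minimizer from Lemma 1. Then
$$\|\xi(x,z)-g(x^\star,z)\|\le C\,r(x)\,\omega(z).$$
The maps $\varphi\mapsto\|\Sigma[\varphi]\|^{1/2}$ and $\varphi\mapsto(\operatorname{tr}\Sigma[\varphi])^{1/2}$ are seminorms. By Lemma 4, their values at $\xi(x,\cdot)$ exceed $\sqrt{v_Z}$ and $\sqrt{T_Z}$ by at most $C\sqrt\tau\,r(x)$.

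On window $i$, consider the partial sums of
$$X_j=\big(\xi(x_{k_i},Z_j)+M_{j+1}\big)\mathbf 1\{j<\varrho\}.$$
They vanish if $\varrho\le k_i$. Otherwise, use Lemma 4 for the Markov part and orthogonality of increments for the martingale part. By Minkowski's inequality, the hypotheses of Lemma 3 hold with
$$\sqrt{v_i}=\sqrt v+C\sqrt\tau\,\bar r_{(i)},\qquad\sqrt{T_i}=\sqrt T+C\sqrt\tau\,\bar r_{(i)},\qquad b_i=C\tau_{(i)}(\sigma+\bar r_{(i)}).$$
Let $W_i$ be the largest norm of a partial sum of $\alpha_jX_j$ in the window. Lemma 3 and summation by parts give
$$W_i\le\alpha_{(i)}\Big[(1+\eta)\sqrt{2n_iv_iE_i}+C\sqrt{n_iT_i}+Cb_i(1+E_i)\Big], \tag{C.5}$$
where $E_i$ is $\mathcal F_{k_{i+1}}$-measurable and standard given $\mathcal F_{k_i}$.

Put $\rho=e^{-\eta h/a}$ and $\Xi_i=\sum_{j\le i}\rho^{i-j}E_j$, with $\Xi_{-1}=0$. Successive conditioning gives
$$\mathbb Ee^{(1-\eta)\Xi_i}\le\prod_{m\ge0}\big(1-(1-\eta)\rho^m\big)^{-1}\le C.$$
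Apply Markov's inequality with failure probabilities proportional to $\delta(i+1)^{-1-\eta}$, and use (C.2). With probability at least $1-\delta/3$,
$$\Xi_i\le(1+3\eta)\ell_{(i)}+C\qquad\text{for all }i. \tag{C.6}$$
On this event, $1+E_i\le C\ell_{(i)}$. By (C.2) and $\tau_k\ell_k\le c_0N_k$, inequality (C.5) then becomes $W_i\le W_i^\circ+Ce_i$, where
$$(W_i^\circ)^2=(1+\eta)^3\,\frac{2av\,h_iE_i}{N_{(i)}},\qquad e_i=H_{(i)}+\sqrt{c_0}\,\bar r_{(i)}. \tag{C.7}$$

**Step 4: unrolling the windows.** Work on the intersection of the three events, and suppose that $\varrho=k<\infty$. Then $r(x_k)>\bar r_k$. Since $r(x_0)\le\bar r_0$, we have $k_i<k\le k_{i+1}$ for some $i\ge0$.

The stopped and unstopped sums agree up to time $k$. By (C.4), Lemma 2 applies to $[k_i,k]$. It also applies to each window $j<i$, with parameters $\lambda_j$ and $p_j=(1-6\eta)\lambda_jh_j$.

Put $\Pi_j=\exp(-\sum_{m=j}^{i-1}p_m)$. Iterate (A.2), using
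$$\sqrt{(y+y')^2+z^2}\le y+\sqrt{y'^2+z^2}\qquad(y,y',z\ge0).$$
This gives
$$r(x_{k_i})\le\Pi_0\sqrt{\Delta_0}+\mathcal N(W), \tag{C.8}$$
where
$$\mathcal N(W)=(1+4\eta)\sum_{j<i}\Pi_{j+1}\sqrt{\lambda_j/2}\,W_j+\Big(4L\sum_{j<i}\Pi_{j+1}^2W_j^2\Big)^{1/2}.$$
The functional $\mathcal N$ is monotone and sublinear on nonnegative sequences. Hence $\mathcal N(W)\le\mathcal N(W^\circ)+C\mathcal N(e)$.

*The remainder.* By (C.1) and $\lambda_m\ge\mu$, we have $\Pi_j\le(N_{(j)}/N_{(i)})^{\beta'}$. In particular, $\Pi_0\le(K_0/N_{(i)})^\beta$. By (C.3) and the geometric growth in (C.1),
$$\mathcal N(e)\le Ce_i\sum_{j<i}\Big(\frac{N_{(j)}}{N_{(i)}}\Big)^{\beta'-\beta}\le Ce_i. \tag{C.9}$$

*The leading term.* For every $m<i$,
$$\frac{N_{(m+1)}}{\rho N_{(m)}}\le e^{(1+\eta)h_m/a}\le e^{\gamma p_m}.$$
Multiply these inequalities over $j<m<i$, and use $N_{(j+1)}\le(1+\eta)N_{(j)}$. This gives
$$\Pi_{j+1}^2(W_j^\circ)^2\le(1+\eta)^4\,\frac{2av}{N_{(i)}}\,\big(h_j\Pi_{j+1}^{2-\gamma}\big)\big(\rho^{i-1-j}E_j\big). \tag{C.10}$$
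Since $p_j\le\eta$ and $1-e^{-y}\ge y(1-y/2)$ for $y\ge0$,
$$\Pi_{j+1}^{2-\gamma}-\Pi_j^{2-\gamma}\ge(1-\eta)(2-\gamma)\,p_j\,\Pi_{j+1}^{2-\gamma}.$$
The left side telescopes to at most one. Whatever the values $\lambda_j$ are, it follows that
$$a\sum_{j<i}\lambda_jh_j\Pi_{j+1}^{2-\gamma}\le\frac a{(1-6\eta)(1-\eta)(2-\gamma)}=(1+o(1))\,\Gamma.$$
Cauchy–Schwarz and (C.10) now give
$$\Big(\sum_{j<i}\Pi_{j+1}\sqrt{\lambda_j/2}\,W_j^\circ\Big)^2\le(1+o(1))\,\frac{\Gamma v\,\Xi_{i-1}}{N_{(i)}}. \tag{C.11}$$
Finally, $Lh_j\le\eta$, together with (C.7) and (C.10), gives
$$4L\sum_{j<i}\Pi_{j+1}^2(W_j^\circ)^2+2L(W_i^\circ)^2\le o(1)\,\frac{\Gamma v\,(\Xi_{i-1}+\Xi_i)}{N_{(i)}}. \tag{C.12}$$

**Step 5: there is no first failure.** Apply (A.1) on $[k_i,k]$ and insert (C.6)–(C.12). The additive constant in (C.6) contributes at most $C\sqrt{v/N_{(i)}}\le CH_{(i)}$, since $v\le T$. We obtain
$$r(x_k)\le(1+o(1))F_{(i)}+Ce_i.$$
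By (C.1) and (C.3), replacing $k_i$ by $k$ on the right costs a factor of at most $(1+\eta)^\beta$. Take $\eta$ small enough that the resulting coefficient of $F_k$ is at most $1+\epsilon/2$. Then
$$r(x_k)\le(1+\epsilon/2)F_k+C_2H_k+C_2\sqrt{c_0}\,\bar r_k,$$
where $C_2\ge1$ does not depend on $C_1$ or $c_0$.

Choose $C_1=2C_2$. The first two terms then sum to at most $(1-\epsilon/4)\bar r_k$. Choose $c_0$ to meet the conditions of Steps 1 and 3 and to satisfy $C_2\sqrt{c_0}\le\epsilon/4$. Then $r(x_k)\le\bar r_k$, a contradiction.

Thus $\varrho=\infty$ with probability at least $1-\delta$. This proves Theorem 3 with $C=\max\{C_1,1/c_0\}$. ∎

*Proof of Theorem 1.* Here $\tau_k=\tau$. For $y=N_k/K_0\ge1$,
$$\ell_k\le\ell_0+y-1\le\ell_0y.$$
Hence $K_0\ge C\tau\log(1/\delta)$ implies $N_k\ge C\tau\ell_k$ for all $k$, and Theorem 3 applies. ∎

## Appendix D. Proof of Corollaries 1 and 2

*Proof of Corollary 1.* Apply Theorem 1 with $\epsilon=1/10$ and $\beta=(1/2+\mu a)/2$. Lemma 4 gives $v\le T\le C\sigma^2\tau$. Since $2\beta>1$ and $\tau\ell_j\le N_j$,
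$$\psi_k^2\le\max_{j\le k}\frac{N_j}{N_k}\cdot\frac{\tau\ell_j}{N_j}=\frac{\tau\ell_k}{N_k}.$$
Square (5) using $(y+z)^2\le\frac32y^2+3z^2$, where $y$ is the term containing $\Delta_0$. ∎

*Proof of Corollary 2.* (a) We have $\sup_{y\ge0}(1+y)^se^{-y/q}\le Cq^s$. Taking $q=2+\log(\tau U_k)$ in (6) gives the bound on $\tau_k$.

Write $u=\log(e\tau/\delta)$ and $N_k=y\tau u^{s+2}$ with $y\ge1$. Then $\log(e\tau N_k/\delta)\le Cu(1+\log y)$, so
$$\frac{\tau_k\ell_k}{N_k}\le\frac{C(1+\log y)^{s+2}}{y}.$$
This is as small as required once $y$ exceeds a constant.

(b) Fix $\epsilon,\delta,\beta$. The process started at a deterministic time $k_*$ satisfies the same assumptions, with offset $K_0+k_*$ and initial point $x_{k_*}$. Choose $s$ with $1/2<s<\min\{\beta,1-1/q\}$. By (6), the restarted process satisfies
$$\tau_k\ell_k/N_k\le C'N_k^{-s},$$
where $C'$ does not depend on $k$ or $k_*$. Theorem 3 therefore applies for large $k_*$, and $\psi_k\le C'N_k^{-s}$. With probability at least $1-\delta$, the limit superior is at most $(1+\epsilon)^2\Gamma v$. Let $\delta\to0$ and then $\epsilon\to0$. ∎

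## Appendix E. Proof of Theorem 2: lower bounds

Parts (b) and (c) use a standard fact about two-state chains. If the second eigenvalue is $\zeta\in[0,1)$, the total-variation distance to stationarity after $m$ steps is at most $\zeta^m$. A centered function $\varphi$ has long-run variance $\pi(\varphi^2)(1+\zeta)/(1-\zeta)$.

### E.1 The constant

Corollary 2(b) gives the upper bound. For the lower bound, assume $v>0$. Projecting on a top eigenvector of $\Sigma[\varphi]$ reduces the claim to $d=1$.

We use Stout's theorem [20]. Let a martingale $(Y_k)$ have predictable quadratic variation $A_k^2\to\infty$. Suppose its increments are bounded by predictable quantities that are almost surely $o(A_k/\sqrt{\log\log A_k^2})$. Then $\limsup_kY_k/\sqrt{2A_k^2\log\log A_k^2}=1$ almost surely.

Let $s=\mu a$ and $\Lambda_k=\prod_{j<k}(1-s/N_j)^{-1}$, so that $\Lambda_k\sim ck^s$ for some $c>0$. Then
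$$\Lambda_kx_k=x_0-\sum_{j<k}w_j\varphi(Z_j),\qquad w_j=\alpha_j\Lambda_{j+1}\sim ac\,j^{s-1}.$$
The weights are monotone, because $w_{j+1}/w_j=N_j/(N_j+1-s)$.

The function $\widehat\varphi=\sum_{m\ge0}P^m\varphi$ is bounded, and
$$\varphi(Z_j)=D_{j+1}+\widehat\varphi(Z_j)-\widehat\varphi(Z_{j+1}),\qquad D_{j+1}=\widehat\varphi(Z_{j+1})-P\widehat\varphi(Z_j).$$
By summation by parts, the differences $\widehat\varphi(Z_j)-\widehat\varphi(Z_{j+1})$ contribute $O(1+k^{s-1})=o(k^{s-1/2})$ to the weighted sum.

The $D_{j+1}$ are bounded martingale differences. Their conditional variance is a bounded function of $Z_j$ with stationary mean
$$\pi\big(\widehat\varphi^2-(P\widehat\varphi)^2\big)=\pi\big(2\varphi\widehat\varphi-\varphi^2\big)=v.$$
By the ergodic theorem and summation by parts, $Y_k=\sum_{j<k}w_jD_{j+1}$ has
$$A_k^2\sim\frac{va^2c^2k^{2s-1}}{2s-1}\qquad\text{almost surely}.$$
Its increments have deterministic bounds of order $k^{s-1}=O(A_k/\sqrt k)$. Stout's theorem gives
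$$\limsup_k\frac{kx_k^2}{\log\log k}\ge\frac{2va^2}{2s-1}.$$
Multiplying by $\mu/2$ proves (a). ∎

### E.2 All algorithms

Put $\nu=1/\tau$. The chain has stationary mean $\theta$ and second eigenvalue $1-2\nu$. Hence $v=(1-\theta^2)\bar v$, and the stated parameters are valid.

Let $I=(1-\epsilon)\log(1/\delta)$ and $\theta=\sqrt{2I(\tau-1)/k}$. For large $C_\epsilon$, we have $\theta\le\epsilon/8$. Under $\mathbb P_0$, one of the events $\{\widehat x\le0\}$ and $\{\widehat x\ge0\}$ has probability at least $1/2$. Suppose it is $\mathcal A=\{\widehat x\le0\}$; otherwise use $-\theta$ below. On $\mathcal A$,
$$f_\theta(\widehat x)-f_\theta^\star\ge\frac{\sigma^2\theta^2}{2\mu}=\frac{\bar vI}{\mu k}.$$

The log-likelihood ratio $\mathcal L=\log(d\mathbb P_0/d\mathbb P_\theta)$ is a sum of $k$ terms, one for each transition. Under $\mathbb P_0$, each term has conditional mean
$$\mathrm{KL}\big(\mathrm{Ber}(\nu)\,\|\,\mathrm{Ber}(\nu(1\pm\theta))\big)\le\frac{\nu^2\theta^2}{2\nu(1-\theta)(1-\nu)}\le\Big(1+\frac\epsilon4\Big)\frac Ik.$$
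The first inequality is Taylor's formula, since the divergence has second derivative $1/(u(1-u))$ in its first argument $u$. Each conditional second moment is at most
$$\nu(2\theta)^2+(2\nu\theta)^2\le5\nu\theta^2\le10I/k.$$
Chebyshev's inequality for the martingale part of $\mathcal L$ gives
$$\mathbb P_0\big(\mathcal L>(1+\epsilon/2)I\big)\le\frac{160}{\epsilon^2I}\le\frac14.$$
For $C_\epsilon$ large, we conclude that
$$\mathbb P_\theta(\mathcal A)=\mathbb E_0[e^{-\mathcal L}\mathbf 1_{\mathcal A}]\ge\tfrac14e^{-(1+\epsilon/2)I}\ge\tfrac14\delta^{1-\epsilon/2}>\delta.$$
This proves (b). ∎

### E.3 The second-order term

Take the chain on $\{0,1\}$ with $Z_0=0$, $P(0,1)=1/k$ and $P(1,0)=1/\tau$. Its second eigenvalue lies in $[0,1-1/\tau]$, and $\pi_1:=\pi(\{1\})\le\tau/k$. Let
$$f(x)=\mu x^2/2,\qquad g(x,z)=\mu x-\sigma(z-\pi_1),\qquad x_0=0.$$
Then $v=T\le2\sigma^2\tau^2/k$, and
$$x_k=\sigma\sum_{j<k}w_j(Z_j-\pi_1),\qquad w_j=\alpha_j\prod_{m=j+1}^{k-1}(1-\mu\alpha_m).$$
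The weights are nonnegative and sum to at most $1/\mu$. Since $\mu\alpha_m\le1/2$ and $K_0\le k$, they satisfy $w_j\ge ae^{-2\mu a}/(2k)$ for $j\ge k/2$.

Let $n=\lceil\tau\log(1/\delta)/4\rceil$, so that $n\le k/4$. The chain visits state $1$ during $[k/2,3k/4]$ with probability at least $1-e^{-1/8}>1/9$. After the first such visit, it stays for $n-1$ further steps with probability $(1-1/\tau)^{n-1}\ge\sqrt\delta$. Hence, with probability at least $\sqrt\delta/9$,
$$x_k\ge\frac{\sigma\tau}k\left(\frac{ae^{-2\mu a}}8\log\frac1\delta-\frac1\mu\right).$$
When $\log(1/\delta)\ge C$, this probability exceeds $\delta$, and the right side is at least $c'\sigma\tau\log(1/\delta)/k$ for some $c'=c'(a,\mu)>0$. Since $\Delta_k=\mu x_k^2/2$, part (c) follows. ∎
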